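# A short convergence proof for a descent method for generalized variational inequalities with compact convex graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short and self-contained proof of the global convergence theorem of Panicucci, Pappalardo and Passacantando for a descent method, with Armijo-type line search, applied to a generalized variational inequality (GVI) in $\mathbb{R}^n$. As in their theorem, the feasible set is closed and convex, and the set-valued map has compact convex graph and satisfies a weak form of strict monotonicity. The proof consists of a quadratic upper bound for the gap function and a midpoint argument. It does not use their remaining hypothesis, the lower semicontinuity of the map, and an example shows that the resulting theorem is strictly more general.

**Keywords:** generalized variational inequality, set-valued map, gap function, descent method, Armijo rule.

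## 1 Introduction

Let $K\subseteq\mathbb{R}^n$ be nonempty and let $F:K\rightrightarrows\mathbb{R}^n$ be a set-valued map with nonempty graph $\mathrm{Gr}(F)=\{(x,u): x\in K,\ u\in F(x)\}$. A pair $(x^*,u^*)\in \mathrm{Gr}(F)$ solves the generalized variational inequality (GVI) if

$$\langle u^*,\xi-x^*\rangle\ge 0\qquad\forall\,\xi\in K .$$

Panicucci, Pappalardo and Passacantando [7] studied this problem under the following assumptions, which cover traffic equilibrium models whose arc costs range over suitable intervals.

(A1) *$K$ is closed and convex.*

(A2) *$\mathrm{Gr}(F)$ is closed and convex.*

Their method minimizes over $\mathrm{Gr}(F)$ a regularized gap function of the kind introduced by Fukushima [6]. Their main result [7, Theorem 3.2] says that the method either stops at a solution or produces a bounded sequence whose cluster points are all solutions. It has three more hypotheses, recalled below: a weak form of strict monotonicity (A3), boundedness of the graph (A4), and lower semicontinuity of $F$ (A5).

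The only earlier proof of this theorem that we know is the original one. It obtains the continuous differentiability of the gap function from a theorem on max-functions. It then treats two cases, according to whether or not the step sizes tend to zero. In both, it uses (A5) to show that a limit of search directions is a search direction at the limit point. The argument can be abridged by quoting a general result on the Armijo rule, such as [8, Lemma 2.2]. However, that result also needs differentiability and is proved by the same case distinction, and one must still show that the cluster points solve GVI.

In this paper we prove the theorem under (A1)–(A4) alone, starting from two basic properties of the projection. The proof needs no differentiability theorem, no mean value theorem, no case distinction on the limit of the step sizes and no limit of search directions.

The first half of the proof adapts standard tools. Writing the gap function as a difference of squares is classical (see [4, Chapter 10]). So is bounding backtracking steps from below by means of a quadratic upper estimate: see [2] for smooth functions, [3] for differences of convex functions and [1] for gap functions of single-valued maps. The step that we believe to be new is the last one, where (A3) is applied twice, through a midpoint. It is reminiscent of Minty's device of testing monotonicity at an intermediate point of a segment, and it replaces both (A5) and the analysis of limiting directions.

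## 2 The gap function

Assume (A1) and let $\Pi_K$ be the Euclidean projection onto $K$. To each $z=(x,u)\in\mathbb{R}^n\times\mathbb{R}^n$ we associate the vectors

$$y=\Pi_K(x-u),\qquad r=x-u-y .$$

Primes and superscripts on $z$ carry over to $x,u,y,r$. We use two facts: $\Pi_K$ is continuous, and

$$\langle r,\xi-y\rangle\le 0\qquad\forall\,\xi\in K. \tag{1}$$

The gap function of [7] is

$$\varphi(z)=\max_{\xi\in K}\Big\{\langle u,x-\xi\rangle-\tfrac12\|x-\xi\|^2\Big\}.$$

The expression in braces equals $\frac12\|u\|^2-\frac12\|x-u-\xi\|^2$, hence

$$\varphi(z)=\tfrac12\|u\|^2-\tfrac12\|r\|^2. \tag{2}$$

We also set

$$g(z)=(u+y-x,\ x-y)=(-r,\ u+r). \tag{3}$$

This vector is denoted by $\nabla\varphi(z)$ in [7]. The algorithm there computes it from the explicit formula (3), and this formula is all that we need.

**Theorem 2.1.** Assume (A1).

(a) If $z\in \mathrm{Gr}(F)$, then $\varphi(z)\ge0$, with equality if and only if $y=x$. In that case $z$ solves GVI.

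(b) For all $z,z'\in\mathbb{R}^n\times\mathbb{R}^n$,

$$\varphi(z')-\varphi(z)\le\langle g(z),z'-z\rangle+\tfrac12\|u'-u\|^2. \tag{4}$$

*Proof.* (a) Substituting $u=(x-y)-r$ in (2) gives

$$\varphi(z)=\tfrac12\|x-y\|^2+\langle r,y-x\rangle .$$

The last term is nonnegative by (1), which proves the first claim. If $y=x$, then $r=-u$ and (1) says that $z$ solves GVI.

(b) Since $\langle r,y'-y\rangle\le 0$ by (1), we have

$$\tfrac12\|r'\|^2-\tfrac12\|r\|^2\ \ge\ \langle r,r'-r\rangle\ \ge\ \langle r,x'-x\rangle-\langle r,u'-u\rangle .$$

Subtract this from the identity $\frac12\|u'\|^2-\frac12\|u\|^2=\langle u,u'-u\rangle+\frac12\|u'-u\|^2$. By (2) and (3), the result is (4). □

The monotonicity assumption of [7] is the following strict version of weak monotonicity (for the latter see, e.g., [5]).

(A3) *For every $(x,u)\in \mathrm{Gr}(F)$ and every $x'\in K$ with $x'\ne x$, there is $u'\in F(x')$ such that $\langle u'-u,x'-x\rangle>0$.*

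The next example is not used in the convergence proof. It shows that a map with compact convex graph can satisfy (A3) without being lower semicontinuous.

**Example 2.1.** Let $K=\{x\in\mathbb{R}^2: x_2^2\le x_1\le1\}$ and

$$M(x,\lambda)=\begin{pmatrix}x_1&x_2\\x_2&\lambda\end{pmatrix}.$$

Call $\lambda\in[0,1]$ admissible for $x\in K$ if $M(x,\lambda)$ is positive semidefinite. The value $1$ is always admissible. Define

$$F(x)=\{(x_1-\lambda,\ x_2):\ \lambda\text{ is admissible for }x\}.$$

The admissible pairs $(x,\lambda)$ form a compact convex set, so its linear image $\mathrm{Gr}(F)$ is compact and convex.

To check (A3), put $p=x'-x\neq0$. If $u\in F(x)$ and $u'\in F(x')$ correspond to $\lambda$ and $\lambda'$, then

$$\langle u'-u,p\rangle=\|p\|^2-(\lambda'-\lambda)\,p_1 .$$

If $p_1\le0$, this is positive for $\lambda'=1$. If $p_1>0$, it is at least $p_1^2$ for $\lambda'=\min\{1,\lambda+p_2^2/p_1\}$. This value is admissible for $x'$ because $M(x',\lambda+p_2^2/p_1)=M(x,\lambda)+M(p,p_2^2/p_1)$ is a sum of positive semidefinite matrices.

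Finally, $(0,0)\in F(0,0)$, whereas $F(\tau^2,\tau)=\{(\tau^2-1,\tau)\}$ for $0<\tau\le1$. Letting $\tau\to0$ shows that $F$ is not lower semicontinuous at the origin.

## 3 The descent method

We recall the method of [7].

**Algorithm**

0. (Initial step) Fix $\beta,\gamma\in(0,1)$ and $z^0=(x^0,u^0)\in \mathrm{Gr}(F)$. Put $k=0$.

1. (Stopping criterion) Stop if $\varphi(z^k)=0$.

2. (Line search) With $y^k=\Pi_K(x^k-u^k)$, choose
$$v^k\in\arg\max_{v\in F(y^k)}\langle v-u^k,\ y^k-x^k\rangle$$
and put $d^k=(y^k-x^k,\ v^k-u^k)$. Let $t_k$ be the first of the numbers $t=1,\gamma,\gamma^2,\dots$ that satisfies
$$\varphi(z^k+t\,d^k)-\varphi(z^k)\le\beta\,t\,\langle g(z^k),d^k\rangle. \tag{5}$$
Put $z^{k+1}=z^k+t_kd^k$, increase $k$ by one and go to step 1.

The two remaining hypotheses of [7, Theorem 3.2] are the following.

(A4) *$\mathrm{Gr}(F)$ is bounded.*

(A5) *$F$ is lower semicontinuous, that is, $\{x\in K: F(x)\cap N\ne\emptyset\}$ is open in $K$ for every open set $N\subseteq\mathbb{R}^n$.*

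Only the first one is needed.

**Theorem 3.1.** Assume (A1)–(A4). Then the algorithm is well defined. Either it stops after finitely many iterations at a solution of GVI, or it generates a bounded sequence $\{(x^k,u^k)\}$ every cluster point of which solves GVI.

*Proof.* Let $D>0$ be an upper bound for the diameter of the compact set $\mathrm{Gr}(F)$, and put $c=2(1-\beta)/D^2$.

*Decrease of the gap function.* Suppose that $z^k\in \mathrm{Gr}(F)$ and $\varphi(z^k)\ne0$, so that $y^k\ne x^k$ by Theorem 2.1(a). By (A3), the compact set $F(y^k)$ contains a point $v$ with $\langle v-u^k,y^k-x^k\rangle>0$. In particular $v^k$ exists. Put $s_k=-\langle g(z^k),d^k\rangle$. By (3) and (1),

$$s_k=\langle r^k,y^k-x^k\rangle+\langle v^k-u^k,y^k-x^k\rangle\ \ge\ \max_{v\in F(y^k)}\langle v-u^k,y^k-x^k\rangle\ >\ 0. \tag{6}$$

By (4), the left-hand side of (5) is at most $-ts_k+\frac12t^2D^2$, so (5) holds whenever $0<t\le c\,s_k$. Hence the line search ends, with $t_k\ge\min\{1,\gamma c\,s_k\}$, and

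$$\varphi(z^k)-\varphi(z^{k+1})\ \ge\ \beta\,s_k\min\{1,\gamma c\,s_k\}. \tag{7}$$

Moreover $z^{k+1}=(1-t_k)z^k+t_k(y^k,v^k)$ lies in $\mathrm{Gr}(F)$ by convexity.

By induction, the algorithm is well defined and its iterates stay in the bounded set $\mathrm{Gr}(F)$. If it stops, it does so at a solution, by Theorem 2.1(a). Otherwise, since $\varphi\ge0$ on $\mathrm{Gr}(F)$, the right-hand sides of (7) have a finite sum. Therefore $s_k\to0$.

*Cluster points.* Let $z^k\to z^*$ along a subsequence, to which $k$ is restricted from now on. Then $z^*\in \mathrm{Gr}(F)$ and $y^k\to y^*$. By Theorem 2.1(a) it suffices to show that $y^*=x^*$.

Suppose not, and let $m=\frac12(x^*+y^*)\in K$. Applying (A3) to $(x^*,u^*)$ and $m$, we find $w\in F(m)$ with

$$\langle w-u^*,\ y^*-x^*\rangle=2\langle w-u^*,\ m-x^*\rangle>0. \tag{8}$$

For large $k$ we have $y^k\ne m$. Applying (A3) to $(m,w)$ and $y^k$, we find $w^k\in F(y^k)$ with $\langle w^k-w,\ y^k-m\rangle>0$. Then (6) gives

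$$\begin{aligned}
s_k&\ge\langle w^k-u^k,\ y^k-x^k\rangle\\
&=\langle w-u^k,\ y^k-x^k\rangle+2\langle w^k-w,\ y^k-m\rangle+\langle w^k-w,\ 2m-x^k-y^k\rangle\\
&\ge\langle w-u^k,\ y^k-x^k\rangle-D\,\|2m-x^k-y^k\|.
\end{aligned}$$

Since $s_k\to0$ and $x^k+y^k\to2m$, we obtain $0\ge\langle w-u^*,y^*-x^*\rangle$ in the limit. This contradicts (8). □

Theorem 3.1 contains [7, Theorem 3.2]. It also applies to the map of Example 2.1, for which (A5) fails.

**Remark 3.1.** *Under (A1)–(A4), the same proof covers the exact line search of [7, Remark 3.1], in which $t_k$ minimizes $\varphi(z^k+t\,d^k)$ over $t\in[0,1]$. A minimizer exists because $\varphi$ is continuous by (2). It decreases $\varphi$ at least as much as an Armijo step from $z^k$ does, so (7) still holds. Zangwill's convergence theorem is therefore not needed.*
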